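# THE TOTAL LEAST SQUARES PROBLEM IN $AX\approx B$. A REDUCTION TO ONE RIGHT-HAND SIDE AND A CANONICAL GENERALIZED SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one right-hand side, solvability of the total least squares (TLS) problem is decided by comparing singular values, and the core problem of Paige and Strakoš provides a generalized solution for all data. We extend both facts to real problems $AX\approx B$ with $X\in\mathbb R^{n\times d}$. Every such problem lifts, linearly in the data, to a single right-hand side problem whose extended matrix has $\binom{n+d}{d}$ columns. The lifting preserves existence, uniqueness, and the infimal norm of the correction. Its core solution always consists of the minors of one matrix $X_\star$. This matrix is a TLS solution whenever one exists, has the smallest correction among all stationary points, and respects direct sums. Given an exact singular value decomposition of $[B|A]$, it costs $O((n+d)^2d)$ operations.

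No rational reduction preserving the infimal norm has fewer columns. For $n,d\ge2$, any solvability test comparing eigenvalues of symmetric matrices of order at most $k$, with polynomial entries of degree at most $\delta$, needs $4k^2\delta\ge\binom{n+d}{d}$. We also give the TLS solution of minimal Frobenius norm in closed form for every solvable problem.

**Key words.** total least squares, multiple right-hand sides, core problem, nongeneric solution, exterior power, lower bounds.

**AMS subject classifications.** 15A18, 15A24, 15A75, 65F20, 68Q17.

## 1. Introduction.

Consider the linear approximation problem

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times d},\quad B\in\mathbb R^{m\times d},\tag{1.1}$$

in the *total least squares (TLS)* sense,

$$\min_{X,E,G}\|[G|E]\|_F\qquad\text{subject to}\qquad (A+E)X=B+G.\tag{1.2}$$

If the minimum is attained, the problem is *solvable*, and each minimizing $X$ is a *TLS solution*.

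The case $d=1$ is well understood. Golub and Van Loan [9] related solvability to the smallest singular values of $A$ and $[b|A]$. Van Huffel and Vandewalle [18] defined a *nongeneric solution* for unsolvable problems. Paige and Strakoš [15] unified the theory by extracting a uniquely solvable *core problem*, which yields the minimum norm TLS solution if there is one and the nongeneric solution otherwise.

For $d>1$, particular cases were treated in [18, 19]. Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [11] then divided all problems into four sets, using the singular vectors of $[B|A]$. Problems in $\mathscr F_1\cup\mathscr F_2$ are solvable and those in $\mathscr F_3\cup\mathscr S$ are not. The classical TLS algorithm returns a TLS solution only on $\mathscr F_1$. That paper left open the efficient computation of a solution on $\mathscr F_2$ and the uniqueness of minimum norm solutions there. It also pointed to the difficulty of working with singular values alone, and proposed extending the core reduction to explain the discrepancy between the problem and the algorithm.

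An orthogonal core reduction for $d>1$ was found in [12], but its core problems can be unsolvable [10]. Their solvability classes and their decompositions are studied in [13] and, most recently, in [20]. To our knowledge, this work has not produced a solution concept that is defined for all data and solves (1.2) whenever that is possible.

We obtain such a concept by enlarging the problem before reducing it. In the $d$th exterior power, (1.1) becomes a problem with one right-hand side. A general vector of that space does not correspond to any matrix $X$. Our main result, Theorem 4.2, shows that *the core solution always does*. The theory of [9, 15] thereby extends to every $d$, and the resulting solution can be computed without forming the large problem. We also show, in the senses stated in Section 6, that the enlargement cannot be avoided.

Several tools are classical: additive compound matrices [7], the optimality of greedy bases [8], and the description of limits of subspace iteration by flags of invariant subspaces [1, 16]. All results concern exact arithmetic.

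Section 2 collects notation and known facts. Section 3 describes all TLS solutions. Section 4 presents the reduction and the canonical solution, whose properties follow in Section 5. Section 6 contains the lower bounds, Section 7 makes the comparison with the classical algorithm, and Section 8 concludes.

## 2. Preliminaries.

We write $\mathcal R(\cdot)$, $\mathcal N(\cdot)$, $\|\cdot\|$, and $(\cdot)^\dagger$ for the range, null space, 2-norm, and pseudoinverse. Put

$$N\equiv n+d,\qquad C\equiv[B|A],\qquad M\equiv C^TC,\qquad J\equiv\begin{bmatrix}I_d\\0\end{bmatrix}\in\mathbb R^{N\times d}.$$

After appending zero rows we may take $m\ge N$. No rank or incompatibility assumption is made. Let $C=U\Sigma V^T$ be a singular value decomposition (SVD), with singular values $\sigma_1\ge\dots\ge\sigma_N$ and singular vectors $u_i,v_i$. As in [11], define $q\ge0$ and $e\ge1$ so that the singular values equal to $\sigma_{n+1}$ are exactly $\sigma_{n-q+1},\dots,\sigma_{n+e}$. Partition

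$$V=\begin{bmatrix}H_1&W_1&T_1\\H_2&W_2&T_2\end{bmatrix}\tag{2.1}$$

into block rows of heights $d,n$ and block columns of widths $n-q,\ q+e,\ d-e$. By [11], the problem is solvable, i.e., it lies in $\mathscr F_1\cup\mathscr F_2$, if and only if $[W_1|T_1]$ has rank $d$ and $T_1$ has full column rank. It lies in $\mathscr F_1$ if in addition $\operatorname{rank}W_1=e$.

For $X\in\mathbb R^{n\times d}$ let

$$Z(X)\equiv\begin{bmatrix}I_d\\-X\end{bmatrix},\qquad \mathcal S_X\equiv\mathcal R(Z(X)),$$

and let $\Pi_X$ be the orthogonal projector onto $\mathcal S_X$. We call $\mathcal S_X$ the *graph* of $X$. The graphs are exactly the $d$-dimensional subspaces on which $J^T$ is injective.

With $\Delta=[G|E]$, the constraint in (1.2) reads $\Delta\Pi_X=-C\Pi_X$. The smallest correction for a given $X$ is therefore $\Delta_X\equiv-C\Pi_X$, and TLS solutions are the minimizers of

$$f(X)\equiv\|\Delta_X\|_F^2=\operatorname{tr}(M\Pi_X).$$

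Graphs are dense among the $d$-dimensional subspaces. Ky Fan's trace minimum principle thus gives $\inf f=f_*\equiv\sum_{i>n}\sigma_i^2$, with $f(X)=f_*$ if and only if

$$\operatorname{span}\{v_i:i>n+e\}\subseteq\mathcal S_X\subseteq\operatorname{span}\{v_i:i>n-q\}.\tag{2.2}$$

We call $X$ *stationary* if $\nabla f(X)=0$. Since $X\mapsto\mathcal S_X$ is a chart of the Grassmann manifold, this holds exactly when $\mathcal S_X$ is invariant under $M$. Equivalently, $X$ satisfies the TLS normal equations (cf. [5])

$$(A+BX^T)^T(AX-B)=0.\tag{2.3}$$

We use the following facts for $d=1$; see [9, 15] and [11, Section 3.1].

**THEOREM 2.1.** *Let $d=1$ and $\sigma\equiv\sigma_{\min}([b|A])$.*

(i) *A TLS solution exists if and only if $\sigma$ has larger multiplicity as a singular value of $[b|A]$ than of $A$, multiplicity zero being allowed. Exactly one exists if and only if $\sigma_{\min}(A)>\sigma$.*

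(ii) *Project the first unit vector onto the right singular subspaces of $[b|A]$. Among the nonzero projections, let $w$ belong to the smallest singular value. The solution $x$ of the core problem, in the original coordinates, satisfies $[1,-x^T]^T=w/w_1$.*

We call $x$ the *core solution*. If $A^Tb=0$, the formula gives $x=0$, which we adopt as the definition.

## 3. The set of all TLS solutions.

In [11] the solutions on $\mathscr F_2$ are parametrized by orthogonal matrices, which makes norm minimization a nonlinear problem. The inclusions (2.2), however, are linear in $X$. They read

$$XT_1=-T_2,\qquad H_2^TX=H_1^T.\tag{3.1}$$

For a solvable problem, the classical algorithm returns $X^{(q)}\equiv-[W_2|T_2][W_1|T_1]^\dagger$. This matrix satisfies the second equation, and it can be corrected to satisfy the first.

**THEOREM 3.1.** *Let (1.2) be solvable. Let the columns of $Y_1$ and $Y_2$ be orthonormal bases of $\mathcal N(T_1^T)$ and $\mathcal N(H_2^T)$. The TLS solutions are exactly the matrices*

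$$X_F+Y_2\Theta Y_1^T,\quad\Theta\in\mathbb R^{q\times e},\qquad\text{where}\quad X_F\equiv-T_2T_1^\dagger+X^{(q)}(I_d-T_1T_1^\dagger).\tag{3.2}$$

*The matrix $X_F$ is the unique TLS solution of minimal Frobenius norm. The minimal 2-norm of a TLS solution is $\max\{\|T_2T_1^\dagger\|,\|X^{(q)}\|\}$.*

*Proof.* Let $\mathcal W\equiv\operatorname{span}\{v_i:i>n-q\}$. A vector $[0,y^T]^T$ lies in $\mathcal W$ exactly when $H_2^Ty=0$. Since $J^T\mathcal W=\mathbb R^d$, these vectors form a space of dimension $q$. Hence $Y_2$ has $q$ columns, while $Y_1$ has $e$ columns.

The columns of $Z(X^{(q)})=[v_{n-q+1},\dots,v_N][W_1|T_1]^\dagger$ lie in $\mathcal W$ and are orthogonal to that space. Thus

$$H_2^TX^{(q)}=H_1^T,\qquad Y_2^TX^{(q)}=0.$$

Using $T_1^\dagger T_1=I$ and $H_1^TT_1+H_2^TT_2=0$, we see that $X_F$ solves (3.1). The homogeneous equations have precisely the solutions $Y_2\Theta Y_1^T$. Since $Y_2^TX_FY_1=Y_2^TX^{(q)}Y_1=0$, the squared Frobenius norm of (3.2) is $\|X_F\|_F^2+\|\Theta\|_F^2$.

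In orthonormal bases extending $Y_1$ and $Y_2$, the matrices (3.2) are $2\times2$ block matrices with one free block. Parrott's theorem [17] states that their minimal 2-norm is the larger of the norms of the fixed block column and the fixed block row. These are the norms of $X(I-Y_1Y_1^T)=-T_2T_1^\dagger$ and $(I-Y_2Y_2^T)X=X^{(q)}$. □

All minimizers of the 2-norm follow from the formulas in [4]. For the example [11, (4.8)] we obtain $X_F=\frac1{\sqrt3}\left[\begin{smallmatrix}-1&2\\0&1\end{smallmatrix}\right]$, and the minimal 2-norm is $\sqrt{5/3}$.

## 4. Reduction to a single right-hand side.

From now on the data are arbitrary.

### 4.1. The lifted problem.

Let $\Lambda^k$ be the $k$th exterior power of $\mathbb R^N$ with its standard inner product, and put

$$\nu\equiv\dim\Lambda^d=\binom{n+d}{d}.$$

For $Z=[z_1,\dots,z_d]$ write $\wedge Z\equiv z_1\wedge\dots\wedge z_d$. The coordinates of this vector are the $d\times d$ minors of $Z$. We take $\omega\equiv\wedge J$ as the first coordinate vector. Then

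$$\langle\omega,\wedge Z(X)\rangle=1,\qquad\|\wedge Z(X)\|^2=\det(I_d+X^TX).\tag{4.1}$$

The other coordinates of $\wedge Z(X)$ are, up to fixed signs, the minors of $X$ of all orders, including its entries.

Define a linear map $\mathbf C:\Lambda^d\to\mathbb R^m\otimes\Lambda^{d-1}$ by

$$\mathbf C(z_1\wedge\dots\wedge z_d)\equiv\sum_{k=1}^d(-1)^{k-1}(Cz_k)\otimes(z_1\wedge\dots\wedge z_{k-1}\wedge z_{k+1}\wedge\dots\wedge z_d).\tag{4.2}$$

Each entry of its matrix is zero or, up to sign, an entry of $C$. Split off the first column, $\mathbf C=[\mathbf b|\mathbf A]$. We call $\mathbf Ax\approx\mathbf b$ the *lifted problem*. For $d=1$ it is the original problem.

For a $d$-element set $\alpha\subseteq\{1,\dots,N\}$, let $V_\alpha$ consist of the corresponding columns of $V$, and put

$$v_\alpha\equiv\wedge V_\alpha,\qquad\lambda_\alpha\equiv\sum_{i\in\alpha}\sigma_i^2,\qquad\gamma_\alpha\equiv\det(J^TV_\alpha).$$

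The $v_\alpha$ form an orthonormal basis of $\Lambda^d$, and $\omega=\sum_\alpha\gamma_\alpha v_\alpha$. The vectors $\mathbf Cv_\alpha=\sum_{i\in\alpha}\pm\sigma_i\,u_i\otimes v_{\alpha\setminus\{i\}}$ are mutually orthogonal and have squared norms $\lambda_\alpha$. Hence

$$\mathbf C^T\mathbf C\,v_\alpha=\lambda_\alpha v_\alpha,\qquad\sigma_{\min}^2(\mathbf C)=f_*.\tag{4.3}$$

Thus $\mathbf C^T\mathbf C$ is the additive compound of $M$ [7]. A nonzero exterior product of $d$ eigenvectors of $M$ is an eigenvector of $\mathbf C^T\mathbf C$, and the eigenvalues add. In particular, for stationary $X$ the vector $\wedge Z(X)$ is an eigenvector with eigenvalue $f(X)$.

### 4.2. The core solution of the lifted problem.

Let $\tau_1<\dots<\tau_\ell$ be the distinct singular values of $C$, in *increasing* order. Denote their right singular subspaces by $\mathcal V_j$ and the orthogonal projectors onto these by $P_j$. Define

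$$\mathcal B_0\equiv\{0\},\qquad\mathcal B_j\equiv J^T(\mathcal V_1\oplus\dots\oplus\mathcal V_j)\subseteq\mathbb R^d.$$

Thus $\mathcal B_j$ describes the combinations of columns of $B$ that occur in the collinearities belonging to $\tau_1,\dots,\tau_j$.

Let the $d_j\ge0$ columns of $K_j$ be an orthonormal basis of $\mathcal B_j\cap\mathcal B_{j-1}^\perp$. Since $\mathcal B_\ell=\mathbb R^d$, the matrix $K\equiv[K_1,\dots,K_\ell]$ is orthogonal. Put

$$Z_j\equiv P_jJK_j,\qquad Z_\star\equiv[Z_1,\dots,Z_\ell]\in\mathbb R^{N\times d},\qquad\mu\equiv\sum_jd_j\tau_j^2.\tag{4.4}$$

**LEMMA 4.1.** *The matrix $J^TZ_\star$ is nonsingular. In the decomposition of $\omega$ into eigenspaces of $\mathbf C^T\mathbf C$, the smallest eigenvalue that occurs is $\mu$, and the corresponding component is $\pm\wedge Z_\star$.*

*Proof.* For $i<j$, the columns of $K_j$ are orthogonal to $J^T\mathcal V_i$. Hence $P_iJK_j=0$, and

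$$JK_j=Z_j+\sum_{i>j}P_iJK_j.\tag{4.5}$$

The $(i,j)$ block $K_i^TJ^TP_jJK_j$ of $K^TJ^TZ_\star$ therefore vanishes for $i>j$, and the diagonal blocks are $Z_j^TZ_j$. If $Z_jy=0$, then $K_jy$ is orthogonal to both $J^T\mathcal V_j$ and $\mathcal B_{j-1}$. It also lies in their sum $\mathcal B_j$, so $y=0$. This proves nonsingularity.

Now insert (4.5) into $\omega=\pm\wedge(JK)$ and expand by multilinearity. One term is $\pm\wedge Z_\star\ne0$, with eigenvalue $\mu$. In every other term at least one factor from some $\mathcal V_j$ has been replaced by a factor from $\mathcal V_i$ with $i>j$, and none by a factor with $i<j$. Such a term is zero or has an eigenvalue larger than $\mu$. □

By the lemma, $\mathcal R(Z_\star)$ is a graph. We define the *canonical solution* $X_\star=X_\star(A,B)$ by

$$Z(X_\star)\equiv Z_\star(J^TZ_\star)^{-1}.\tag{4.6}$$

It does not depend on the choice of the bases $K_j$.

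**THEOREM 4.2.** *For all real $A$ and $B$ the following assertions hold.*

(i) *The core solution $x$ of the lifted problem satisfies $[1,-x^T]^T=\wedge Z(X_\star)$.*

(ii) *The matrix $X_\star$ is stationary, $f(X_\star)=\mu$, and every stationary $X$ satisfies $\sigma_i(\Delta_{X_\star})\le\sigma_i(\Delta_X)$ for all $i$.*

(iii) *Among the stationary $X$ with $f(X)=\mu$, the matrix $X_\star$ is the unique minimizer of $\det(I_d+X^TX)$.*

(iv) *The problem (1.2) is solvable if and only if $\mu=f_*$. In that case $X_\star$ is a TLS solution.*

*Proof.* Assertion (i) follows from Theorem 2.1(ii), Lemma 4.1, and the normalization (4.1).

The graph of $X_\star$ is spanned by eigenvectors of $M$, of which $d_j$ lie in $\mathcal V_j$. So $X_\star$ is stationary and $f(X_\star)=\mu$. For any stationary $X$ we have $\mathcal S_X=\bigoplus_j(\mathcal S_X\cap\mathcal V_j)$. Let $s_j$ be the dimensions of the summands. The singular values of $\Delta_X$ are the $\tau_j$, each repeated $s_j$ times, together with $n$ zeros. Since $J^T$ is injective on $\mathcal S_X$,

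$$s_1+\dots+s_j\le\dim\mathcal B_j=d_1+\dots+d_j\qquad\text{for all }j.$$

Both sides equal $d$ for $j=\ell$. This proves (ii).

If $X$ is stationary with $f(X)=\mu$, then $\wedge Z(X)$ lies in the $\mu$-eigenspace of $\mathbf C^T\mathbf C$ and has inner product one with $\omega$. The unique shortest vector with these two properties is a multiple of the projection of $\omega$ onto that eigenspace. By Lemma 4.1 it is $\wedge Z(X_\star)$. Now (4.1) gives (iii).

Finally, a TLS solution is stationary, so its existence implies $\mu\le f_*$ by (ii), and hence $\mu=f_*$. Conversely, if $\mu=f_*$, then $X_\star$ attains the infimum. □

### 4.3. Existence and uniqueness in terms of singular values.

The condition of Golub and Van Loan now has an exact counterpart for every $d$.

**COROLLARY 4.3.** *The problem (1.2) has no solution, exactly one solution, or infinitely many solutions according as the lifted TLS problem does. In particular, it has exactly one solution if and only if*

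$$\sigma_{\min}(\mathbf A)>\sigma_{\min}([\mathbf b|\mathbf A])=(\sigma_{n+1}^2+\dots+\sigma_{n+d}^2)^{1/2}.$$

*It has no solution if and only if these two smallest singular values are equal and have equal multiplicities.*

*Proof.* The lifted problem is solvable exactly when $\omega$ has a nonzero component for the smallest eigenvalue $f_*$, i.e., when $\mu=f_*$. By Theorem 4.2(iv), this is equivalent to solvability of (1.2).

If both problems are solvable, the lifted solution is unique exactly when $f_*$ is a simple eigenvalue. By (4.3) this means $q=0$, which by Theorem 3.1 is also the condition for uniqueness in (1.2). Both solution sets are affine spaces. The remaining statements follow from Theorem 2.1(i). □

## 5. Properties of the canonical solution.

For an unsolvable problem, $f$ has no minimizer, so a generalized solution must be justified in other ways. We give two more descriptions of $X_\star$ and then examine how far the choice is forced.

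### 5.1. Orthogonal transformations and composed problems.

Fix $\rho>0$. Since $J^T(M+\rho I)^{-k}J$ is positive definite, $\mathcal R((M+\rho I)^{-k}J)$ is the graph of a matrix $X_k$. The sequence $X_k$ is inverse subspace iteration started from the ridge solution $X_1=(A^TA+\rho I)^{-1}A^TB$.

**THEOREM 5.1.** *For all data, $X_k\to X_\star$. For orthogonal matrices $U_0,Q,R$,*

$$X_\star(U_0^TAQ,\ U_0^TBR)=Q^TX_\star(A,B)R,\tag{5.1}$$

*and for block diagonal data,*

$$X_\star(A_1\oplus A_2,\ B_1\oplus B_2)=X_\star(A_1,B_1)\oplus X_\star(A_2,B_2).\tag{5.2}$$

*Proof.* By (4.5), $(\tau_j^2+\rho)^k(M+\rho I)^{-k}JK_j\to Z_j$. Thus a basis of the graph of $X_k$ converges to $Z_\star$. Since $J^TZ_\star$ is nonsingular, $X_k\to X_\star$. Each $X_k$ satisfies (5.1) and (5.2) by its definition, and so does the limit. □

Blocks without columns are allowed in (5.2), and $X_\star(A,0)=0$. Consequently, $X_\star$ can be computed from the core problem of [12], or separately from its real components in the sense of [10, 13], with the same result.

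### 5.2. The canonical solution as a constrained TLS solution.

For $d=1$, the nongeneric solution of [18] excludes corrections along collinearities that do not involve $b$. For $d>1$ we exclude those that involve only combinations of columns of $B$ *already covered by stronger collinearities*. Let $t$ be the first index with $\mathcal B_t=\mathbb R^d$, and put

$$\mathcal D_j\equiv\{v\in\mathcal V_j:J^Tv\in\mathcal B_{j-1}\},\qquad\mathcal D\equiv\mathcal D_1\oplus\dots\oplus\mathcal D_t.$$

**THEOREM 5.2.** *With the additional constraint $[G|E]v=0$ for all $v\in\mathcal D$, the problem (1.2) has the unique optimal correction $\Delta_{X_\star}$. The matrix $X_\star$ is the solution of minimal Frobenius norm of the corrected system.*

*Proof.* For $v\in\mathcal V_j$ we have $Z_j^Tv=K_j^TJ^Tv$. So $\mathcal D_j$ is the orthogonal complement of $\mathcal R(Z_j)$ in $\mathcal V_j$, and

$$\mathcal D^\perp=\mathcal S_{X_\star}\oplus\mathcal V_{t+1}\oplus\dots\oplus\mathcal V_\ell.$$

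In particular, $(X_\star,\Delta_{X_\star})$ is feasible.

Let $(X,\Delta)$ be feasible. Split each $z\in\mathcal S_X$ as $z'+z''$ with $z'\perp\mathcal D$ and $z''\in\mathcal D$. Then $\Delta z'=-Cz$, and invariance of $\mathcal D$ under $M$ gives

$$\|\Delta z'\|^2=\|Cz'\|^2+\|Cz''\|^2.\tag{5.3}$$

If $z'=0$, then $z\in\mathcal D\cap\mathcal N(C)\subseteq\mathcal D_1$. This gives $J^Tz=0$, and so $z=0$. The vectors $z'$ therefore form a $d$-dimensional subspace $\mathcal S'\subseteq\mathcal D^\perp$.

Summing (5.3) over an orthonormal basis of $\mathcal S'$ and applying Ky Fan's principle on $\mathcal D^\perp$ gives $\|\Delta\|_F^2\ge\mu$. Equality requires that $\mathcal S'=\mathcal S_{X_\star}$, that all $Cz''$ vanish, and that $\Delta$ vanish on the orthogonal complement of $\mathcal S'$. Hence $\Delta=\Delta_{X_\star}$.

The null space of $C+\Delta_{X_\star}$ is the orthogonal sum of $\mathcal S_{X_\star}$ and a subspace of $\mathcal D_1$. Vectors of the latter have the form $[0,y^T]^T$ with $X_\star^Ty=0$, which proves the last assertion. □

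### 5.3. A characterization by three requirements.

Fix $n$ and $d$. A *solution rule* $\Phi$ assigns a matrix $\Phi(M)\in\mathbb R^{n\times d}$ to every positive semidefinite $M=C^TC$. Consider the following requirements.

- **(R1)** $\Phi(M)$ satisfies the normal equations (2.3).
- **(R2)** If there is exactly one TLS solution, then $\Phi(M)$ equals it.
- **(R3)** Let $v_1,\dots,v_N$ be an orthonormal eigenbasis of $M$ with $\mathcal S_{\Phi(M)}=\mathcal R(V_\alpha)$. Then $\Phi$ is unchanged if the eigenvalues indexed by $\alpha$ are weakly decreased, remaining nonnegative, and the others are weakly increased.

Requirement (R3) says that a fitted model is kept when the part of the data it treats as error shrinks and the part it treats as signal grows.

**THEOREM 5.3.** *The rule $X_\star$ satisfies (R1)–(R3). If $\Phi$ satisfies (R1)–(R3), then for all data $\Delta_{\Phi(M)}$ and $\Delta_{X_\star}$ have the same singular values. If the singular values of $C$ are simple, then $\Phi(M)=X_\star$.*

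*Proof.* Theorem 4.2 gives (R1) and (R2) for $X_\star$. Suppose $\mathcal S_{X_\star}=\mathcal R(V_\alpha)$. By Lemma 4.1, $\lambda_\beta>\lambda_\alpha$ for every $\beta\ne\alpha$ with $\gamma_\beta\ne0$. The changes in (R3) do not decrease $\lambda_\beta-\lambda_\alpha$. The lowest component of $\omega$ therefore remains $\gamma_\alpha v_\alpha$, which proves (R3).

Now let $\Phi$ satisfy the requirements. By (R1) we can choose $V$ so that $\mathcal S_{\Phi(M)}=\mathcal R(V_\alpha)$. The sets $\beta$ with $\gamma_\beta\ne0$ are the bases of the column matroid of $J^TV$, and their minimal weight $\lambda_\beta$ is $\mu$.

Suppose $\lambda_\alpha>\mu$. A matroid basis that is not of minimal weight can be improved by a single exchange. So there is $\beta=(\alpha\setminus\{i\})\cup\{j\}$ with $\gamma_\beta\ne0$ and $\sigma_j<\sigma_i$. Replace the eigenvalues indexed by $\alpha\setminus\{i\}$ by zero, and raise those outside $\alpha\cup\{j\}$ above $\sigma_i^2$. The eigenvalues indexed by $\beta$ are now strictly smaller than all others. The new problem thus has exactly one TLS solution, with graph $\mathcal R(V_\beta)$. This contradicts (R2) and (R3).

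Hence $\lambda_\alpha=\mu$, and all inequalities in Theorem 4.2(ii) are equalities. When the singular values of $C$ are simple, this determines the graph. □

### 5.4. Note on minimum norm selection.

The remaining freedom, which occurs only at multiple singular values, is removed in Theorem 4.2(iii) by minimizing $\det(I+X^TX)$. For $d=1$ this is minimization of the norm. In general, no unitarily invariant norm can take the place of the determinant.

**PROPOSITION 5.4.** *Let $n=5$ and $d=3$, and fix any unitarily invariant norm. No rule with the invariance (5.1) returns, for all data, a matrix of minimal norm among the stationary $X$ with $f(X)=\mu$.*

*Proof.* Let

$$\Gamma\equiv\frac1{40}\begin{bmatrix}1&0&6&36&0\\0&1&0&0&6\\0&0&0&1&0\end{bmatrix}.$$

Since $\|\Gamma\|_F<1$, there is an orthogonal matrix $[w_1,\dots,w_8]$ whose first three rows are $[\Gamma\,|\,(I-\Gamma\Gamma^T)^{1/2}]$. Take its columns as right singular vectors for the singular values $1,2,2,3,3,4,4,4$. Then $d_1=d_2=d_3=1$. The stationary matrices with $f=\mu$ are the $X(a,b)$, $a,b\in\mathbb R$, given by

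$$Z(X(a,b))=40\,[w_1,\ w_2+aw_3,\ w_4+bw_5]\begin{bmatrix}1&-6a&36(ab-1)\\0&1&-6b\\0&0&1\end{bmatrix}.$$

Let $O$ be the orthogonal map that changes the signs of $w_2,w_5,w_7$ and fixes the other $w_i$. It commutes with $M$. The matrix $R\equiv\operatorname{diag}(1,-1,1)$ satisfies $R\Gamma=\Gamma\operatorname{diag}(1,-1,1,1,-1)$ and so commutes with $\Gamma\Gamma^T$. It follows that $J^TO=RJ^T$, and hence $O=R\oplus Q$ for an orthogonal $Q$. Since $O$ maps the graph of $X(a,b)$ to that of $X(-a,-b)$, a rule satisfying (5.1) must select $X(0,0)$.

However, $\|X(0,0)\|\ge1439$ and $\|X(1,1)\|\le280\sqrt2<396$. A normalized unitarily invariant norm of a matrix with three columns lies between its 2-norm and three times its 2-norm. Thus $X(1,1)$ has the smaller norm. □

## 6. The size of the reduction.

The lifted problem has $\nu$ columns, a number exponential in $d$ when $n=d$. We now ask whether a smaller problem could serve the same purpose.

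We use twice the following observation. Every SVD, with its triplets in *any* order, can be written as $C=U\Sigma(s)V^T$ with $U\in SO(m)$ and $V\in SO(N)$, if the diagonal $s\in\mathbb R^N$ of $\Sigma(s)$ may have entries of either sign.

### 6.1. Reductions preserving the norm of the correction.

**THEOREM 6.1.** *Let $L(C)$ have $k$ columns and entries that are rational functions of the entries of $C$. If the smallest eigenvalue of $L(C)^TL(C)$ equals $f_*$ on a nonempty open set of data, then $k\ge\nu$.*

*Proof.* Let $h$ be a common denominator of the entries, and consider the polynomial

$$\chi(C,z)\equiv h(C)^{2k}\det(zI-L(C)^TL(C)).$$

The analytic function $\chi(U\Sigma(s)V^T,\sum_{i>n}s_i^2)$ vanishes on a nonempty open subset of the connected manifold $SO(m)\times\mathbb R^N\times SO(N)$, and so vanishes everywhere. Reordering the triplets gives $\chi(C,\lambda_\alpha)=0$ for all $C$ and $\alpha$. Choose $C$ with $h(C)\ne0$ and all $\lambda_\alpha$ distinct. Then a polynomial of degree $k$ has $\nu$ distinct roots. □

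By (4.3), the lifting attains this bound.

### 6.2. Criteria that only decide solvability.

Let $L_1,\dots,L_r$ be any finite number of real symmetric matrices of order at most $k$, whose entries are polynomials of degree at most $\delta$ in the entries of $C$. Order the eigenvalues of each by size. We call these matrices a *comparison criterion* on a set of data if, on that set, the signs (positive, zero, or negative) of all differences of their eigenvalues determine whether (1.2) is solvable.

By including Gram matrices and the zero matrix, this covers comparisons of singular values and their multiplicities, as well as tests of rank and inertia. Corollary 4.3 is such a criterion, with $k=\nu$ and $\delta=2$.

**THEOREM 6.2.** *Let $n,d\ge2$, and let $C_0$ be an unsolvable problem with distinct positive singular values. Every comparison criterion on a neighborhood of $C_0$ satisfies*

$$4k^2\delta\ge\binom{n+d}{d}.$$

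*Proof.* We first replace the comparisons by polynomials. For each pair $a,b$, including $a=b$, put $L\equiv L_a\oplus L_b$. Let $p\le2k$ be the largest number of distinct eigenvalues of $L$ over all data, and define

$$g_{ab}\equiv\det\big(\operatorname{tr}L^{i+j}\big)_{i,j=0}^{p-1}.$$

This is the Gram determinant of $I,L,\dots,L^{p-1}$. It is nonzero exactly where $L$ has $p$ distinct eigenvalues, and its degree is at most $p(p-1)\delta\le4k^2\delta$.

Near a point where $g_{ab}\neq0$, distinct eigenvalues of $L$ stay distinct, and equal ones cannot separate because $p$ is maximal. All comparisons are therefore locally constant where $\prod g_{ab}\ne0$. Solvable problems are dense, since a small change of $V$ makes its upper right $d\times d$ block nonsingular. Hence $\prod g_{ab}$ vanishes at every unsolvable problem near $C_0$.

Next we continue this identity analytically. The upper right $d\times d$ block of $V\in SO(N)$ is singular exactly when $V$ maps some unit vector supported in the last $d$ coordinates to one supported in the last $n$ coordinates. Since $SO(n)$ and $SO(d)$ act transitively on their unit spheres, these are exactly the matrices

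$$V=(I_d\oplus Q_1)(Q_2\oplus1)(I_n\oplus Q_3),\qquad Q_1\in SO(n),\quad Q_2\in SO(N-1),\quad Q_3\in SO(d).$$

The parameters $(U,s,Q_1,Q_2,Q_3)$ range over a connected analytic manifold. A nonempty open subset of them gives unsolvable problems $U\Sigma(s)V^T$ near $C_0$. So one factor $g=g_{ab}$ vanishes for all parameters. Reordering the triplets, we conclude that

$$g(U\Sigma V^T)=0\quad\text{whenever }\gamma_\alpha=0\text{ for at least one }\alpha.\tag{6.1}$$

It remains to show that $\deg g\ge\nu$. Let $\gamma'_\alpha$ be the minor of $V_\alpha$ in rows $1,\dots,d-1,d+1$. We claim that for $\alpha\ne\beta$ the function $\gamma_\alpha\gamma'_\beta-\gamma_\beta\gamma'_\alpha$ is not identically zero on $SO(N)$.

To see this, match the elements of $\alpha\setminus\beta$ with those of $\beta\setminus\alpha$, and single out one pair $(i,j)$. Denote the coordinate vectors by $\varepsilon_h$. As the first $d-1$ rows of $V$, take $\varepsilon_h^T$ for $h\in\alpha\cap\beta$ and $(\varepsilon_h+\varepsilon_{h'})^T/\sqrt2$ for the other matched pairs $(h,h')$. Take $\varepsilon_i^T$ and $\varepsilon_j^T$ as the next two rows, and complete to a matrix in $SO(N)$. Then $\gamma_\alpha\gamma'_\beta\ne0$ and $\gamma_\beta=0$, which proves the claim.

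We can therefore choose $C_1=U\Sigma V^T$ such that $g(C_1)\ne0$ and the $\nu$ vectors $(\gamma_\alpha,\gamma'_\alpha)$ are pairwise linearly independent. Rotate rows $d$ and $d+1$ of $V$ through an angle $\theta$, obtaining $V(\theta)$. The minor $\gamma_\alpha$ becomes $\gamma_\alpha\cos\theta+\gamma'_\alpha\sin\theta$. Together these functions have $2\nu$ distinct zeros in $[0,2\pi)$. By (6.1), all of them are zeros of $g(U\Sigma V(\theta)^T)$. This is a nonzero trigonometric polynomial of degree at most $\deg g$, so $2\nu\le2\deg g$. □

Applying Theorem 2.1(i) to the Gram matrices of a reduced problem gives the following consequence.

**COROLLARY 6.3.** *Let $n,d\ge2$. Suppose that the extended matrix of a single right-hand side problem has $k$ columns and polynomial entries of degree at most $\delta$ in $C$. If, for all $C$, this problem is solvable exactly when (1.2) is, then $k\ge\sqrt{\nu/(8\delta)}$.*

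For $n=d$, the order and the degree in a comparison criterion thus cannot both be polynomial in $d$. This explains why the classification in [11] has to use singular vectors.

### 6.3. Note on rational data.

For rational data, the exact decision contains *Edmonds' problem* [6]: given integer $s\times s$ matrices $F_0,\dots,F_k$, decide whether $\det(F_0+\sum_iy_iF_i)$ is a nonzero polynomial. No deterministic polynomial-time algorithm for it is known; see [14] for the connection with circuit lower bounds. The idea of testing an identity at algebraic numbers, used below, is due to Chen and Kao [3].

**THEOREM 6.4.** *Edmonds' problem reduces in deterministic polynomial time to deciding solvability of (1.2) for rational data with $\sigma_n>\sigma_{n+1}$, the dimensions being part of the input.*

*Proof.* Let $p_1,\dots,p_k$ be the first $k$ primes exceeding $2s+1$, and put $\eta_i\equiv2\cos(\pi/p_i)$. The number $\eta_i$ has degree $(p_i-1)/2>s$ and lies in the $p_i$th cyclotomic field. These fields are linearly disjoint over $\mathbb Q$. So the polynomial is nonzero if and only if $F\equiv F_0+\sum_i\eta_iF_i$ is nonsingular.

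The matrix $D_i\equiv p_i^2\operatorname{tridiag}(-1,2,-1)$ of order $p_i-1$ has eigenvalues $4p_i^2\sin^2(j\pi/(2p_i))$, $1\le j<p_i$. The first lies in $(0,10)$ and has an eigenvector $w_i=[1,\eta_i,\dots]^T$. The others are at least $16$. Put

$$D\equiv I_s\oplus\bigoplus_i(D_i\otimes I_s),\qquad W\equiv I_s\oplus\bigoplus_i(w_i\otimes I_s).$$

Let $n$ be the order of $D$, and let $d\equiv(k+1)s$. Split $z\in\mathbb R^n$ conformally into blocks $z_0$ and $z_{i,j}$ of length $s$. Define $H\in\mathbb Z^{d\times n}$ by

$$Hz\equiv\Big(F_0z_0+\sum_iF_iz_{i,2},\ \ z_{1,1}-z_0,\ \dots,\ z_{k,1}-z_0\Big).$$

Then $HW$ maps $(\xi_0,\dots,\xi_k)$ to $(F_0\xi_0+\sum_i\eta_iF_i\xi_i,\ \xi_1-\xi_0,\dots,\xi_k-\xi_0)$. It is nonsingular exactly when $F$ is.

With $Y\equiv[I_d|H]^T$, form the rational reflection $R\equiv I-2Y(Y^TY)^{-1}Y^T$, and set $C\equiv(16I_d\oplus D)R$. This takes polynomial time. We have $\sigma_n\ge16$ and $\sigma_{n+1}<10$. The right singular subspace of the $d$ smallest singular values is spanned by $R[0|W^T]^T$, whose top block is $-2(I+HH^T)^{-1}HW$. By (2.2), the problem is solvable exactly when $F$ is nonsingular. □

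## 7. Relationship to the classical TLS algorithm.

Formulas (4.4) and (4.6) involve only the original problem.

---

**Algorithm 1** (The canonical solution)

**Require:** an SVD of $[B|A]$, with orthonormal bases $V_j$ of $\mathcal V_1,\dots,\mathcal V_\ell$

1. $K\leftarrow[\ ]$, $\ Z\leftarrow[\ ]$, $\ j\leftarrow0$
2. **while** $K$ has fewer than $d$ columns **do**
3. $\quad j\leftarrow j+1$, $\ \Gamma_j\leftarrow J^TV_j$
4. $\quad K_j\leftarrow$ an orthonormal basis of $\mathcal R(\Gamma_j-K(K^T\Gamma_j))$
5. $\quad K\leftarrow[K|K_j]$, $\ Z\leftarrow[Z\,|\,V_j(\Gamma_j^TK_j)]$
6. **return** $X_\star=-[0|I_n]\,Z\,(J^TZ)^{-1}$

---

After the SVD, this takes $O(N^2d)$ operations. Like the classical algorithm, it assumes exact decisions about ranks and equal singular values. The operation count therefore does not conflict with Theorem 6.4.

The loop ends at the index $t$ of Section 5.2. The classical algorithm [11, Algorithm 1] stops at the same subspace $\mathcal V_1\oplus\dots\oplus\mathcal V_t$, of dimension $d+\kappa$. Its output $X^{(\kappa)}$ has the graph $\mathcal R((P_1+\dots+P_t)J)$. For $\gamma_\alpha\ne0$, let $X_\alpha$ be the stationary matrix with graph $\mathcal R(V_\alpha)$.

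**THEOREM 7.1.** *For any data and any SVD, with all sums restricted to $\gamma_\alpha\ne0$,*

$$X^{(\kappa)}=\frac{\sum_{\min\alpha>n-\kappa}\gamma_\alpha^2X_\alpha}{\sum_{\min\alpha>n-\kappa}\gamma_\alpha^2},\qquad X_\star=\frac{\sum_{\lambda_\alpha=\mu}\gamma_\alpha^2X_\alpha}{\sum_{\lambda_\alpha=\mu}\gamma_\alpha^2}.\tag{7.1}$$

*The classical output satisfies the normal equations (2.3) if and only if $X^{(\kappa)}=X_\star$. This holds for $d=1$ and on $\mathscr F_1$.*

*Proof.* We have

$$\wedge\big((P_1+\dots+P_t)J\big)=\sum_{\min\alpha>n-\kappa}\gamma_\alpha v_\alpha,\qquad\pm\wedge Z_\star=\sum_{\lambda_\alpha=\mu}\gamma_\alpha v_\alpha.$$

Substitute $v_\alpha=\gamma_\alpha\,(\wedge Z(X_\alpha))$ and normalize the first coordinate. The coordinates that are entries of $X$ give (7.1).

If the graph of $X^{(\kappa)}$ is invariant under $M$, it is invariant under each $P_j$. It then contains $\mathcal R(P_jJ)$ for $j\le t$, and so equals $\mathcal R(Z_\star)$. The converse follows from Theorem 4.2(ii). For $d=1$ the graph lies in $\mathcal V_t$, and on $\mathscr F_1$ the output is a TLS solution [11]. In both cases it is stationary. □

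The first formula in (7.1) is an instance of the determinantal averaging formula for least squares [2]. The comparison explains the discrepancy found in [11]. The classical algorithm averages stationary points that may have different corrections, whereas $X_\star$ averages only those with the smallest correction.

As an illustration, take a composed problem of the kind studied in [10]:

$$A=a\oplus ca,\qquad B=b\oplus cb,\qquad a=[1,3]^T,\quad b=[3,1]^T,\quad c\ge1.$$

Both components have the TLS solution $1$, so $X_\star=I_2$ for every $c$. The singular values of $C$ are $2,4,2c,4c$. The problem lies in $\mathscr F_1$ for $c<2$, in $\mathscr F_2$ for $c=2$, and in $\mathscr S$ for $c>2$. For $c\ge2$ the classical output is $\operatorname{diag}(0,1)$, which loses the first component.

This example also shows that the constrained interpretation of $X^{(\kappa)}$ in [11, Lemma 6.1] does not hold in full generality. For $c\ge2$, the constraint there requires the first column of $E$ to vanish. The matrix $\operatorname{diag}(3/5,1)$ is then feasible with squared correction norm $32/5+4c^2$, while $f(X^{(\kappa)})=10+4c^2$. Theorem 5.2 gives an interpretation of this type for $X_\star$ that is valid for all data.

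## 8. Conclusions.

Every real TLS problem with $d$ right-hand sides has the same existence and uniqueness properties as an explicit problem with one right-hand side. The core solution of that problem defines a matrix $X_\star$ for all data. It compares with the classical output as follows.

| Set | TLS solution | Classical output | $X_\star$ |
|---|---|---|---|
| $\mathscr F_1$ | exists | a TLS solution | the same matrix |
| $\mathscr F_2$ | exists | not stationary | a TLS solution |
| $\mathscr F_3\cup\mathscr S$ | does not exist | stationary only if equal to $X_\star$ | stationary, with the smallest correction among stationary points |

For solvable problems, Theorem 3.1 also describes all solutions and settles the minimum norm questions of [11]. The lifting has the fewest columns among rational reductions that preserve the infimal correction norm. For $n=d$, comparison criteria with entries of polynomially bounded degree need matrices of exponential order.

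We have not studied finite precision. The matrix $X_\star$ can be discontinuous where ranks or multiplicities change, as the core solution already is for $d=1$. The choice of tolerances in Algorithm 1 needs a separate analysis.
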